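# Spurious components in semidefinite approximations of polynomial images of semi-algebraic sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magron, Henrion and Lasserre gave two semidefinite hierarchies of outer approximations of the polynomial image $\mathbf F\subset\mathbb R^m$ of a compact semi-algebraic set, and proved that both converge in volume. We ask whether they converge in Hausdorff distance, and show that in general neither does. The oscillations of the optimal polynomials can focus at a point far from $\mathbf F$ and create an unbounded number of spurious components there. Method 1 fails for two points in $\mathbb R^3$. Method 2 fails for a disc cut by a line. For three symmetric families of sets we find the exact dimension at which failure begins and the exact order of growth at the focus. As a consequence, the finite Gibbs conjecture of Korda and Henrion is false.

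## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be a polynomial map of degree $d$, let $\mathbf S\subset\mathbb R^n$ be a compact basic semi-algebraic set, and suppose that
$$\mathbf F:=f(\mathbf S)\subset\mathbf B:=\{\mathbf y\in\mathbb R^m:1-\|\mathbf y\|^2\ge0\}.$$
The two hierarchies of [MHL15] compute polynomials of degree $2r$ by minimizing an integral over $\mathbf B$. Method 1 approximates $h:=-\operatorname{dist}(\cdot,\mathbf F)^2$ from above, and Method 2 does the same for the indicator $\mathbf 1_{\mathbf F}$. Superlevel sets of these polynomials give outer approximations $\mathbf F^1_r,\mathbf F^2_r\supset\mathbf F$ whose excess volume tends to zero.

Our aim is to decide whether the Hausdorff distance $d_H(\mathbf F^i_r,\mathbf F)$ also tends to zero. This is what one needs in order to optimize over $\mathbf F^i_r$, or to read a Pareto curve off its boundary as proposed in [MHL15]. For such uses a distant component matters however small it is.

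The available guarantees for hierarchies of this type concern the $L_1$ norm and the volume. See [HLS09, Las15, DHL17] for convergence and [KH18, STL24] for rates. Jones [Jon23] obtains Hausdorff convergence for schemes based on uniform approximation, and volume convergence for those based on $L_1$ approximation. An arbitrary $L_1$-convergent sequence can of course have distant spikes. The question is whether *optimal* polynomials have them, although a spike increases the objective. Korda and Henrion [KH18, Assumption 2] conjectured that best one-sided approximations of $\mathbf 1_{\mathbf F}$ can always be chosen uniformly bounded.

The effect found below has classical linear counterparts. These are Pinsky's divergence of the Fourier integral of the indicator of a ball at its centre [Pin94], and the endpoint divergence of Hermite–Fejér interpolation at Jacobi nodes [Sze75, §14.6]. For a single step in one variable, the optimal polynomial goes back to Markov and Stieltjes, and its $L_1$ error is studied in [MMN10, BMQ15]. We know of no earlier result on the Hausdorff limits of the optimal superlevel sets.

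**Contribution and general methodology.** We treat three families of sets, and the results hold for every choice of optimal solutions.

| Method and set | Converges | Critical | Fails | Height at the focus | Spurious components |
|---|---|---|---|---|---|
| 1, two opposite points | $m\le2$ | $m=3$ | $m\ge4$ | $\asymp r^{m-3}$ | $\gtrsim r^{1-3/m}$ |
| 2, parallel slabs | $m=1$ | $m=2$ | $m\ge3$ | $\asymp r^{m-2}$ | $\gtrsim r^{1-2/m}$ |
| 2, concentric shells | $m\le2$ | $m=3$ | $m\ge4$ | $\asymp r^{m-3}$ | $\gtrsim r^{1-2/(m-1)}$ |

For Method 2, failure is proved along infinitely many orders, for almost every set of the family that avoids the focus. For a half-ball it holds at all large orders. In each row, failure also occurs for some sets in the critical dimension.

The proofs need no formula for the optimal polynomials. An identity for the dual quadrature expresses the error as a quotient $R/G$. We estimate $G$ for all positive quadratures at once. For Method 2, we bound $R$ from below by differentiating the optimal value with respect to the boundary of $\mathbf F$.

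**Structure of the paper.** Section 2 fixes notation and lists the classical facts used. Section 3 proves the focusing estimate. Sections 4 and 5 apply it to the two methods, and Section 6 gives explicit convex examples.

## 2 Notation and Definitions

For a set $\mathbf A$ described by inequalities $g_j\ge0$, let $\mathbf Q_r(\mathbf A)$ be the cone of sums $s_0+\sum s_jg_j$, where the $s_j$ are sums of squares and every term has degree at most $2r$. The programs of [MHL15] are
$$\inf\Big\{\int_{\mathbf B}q\ :\ q\in\mathbb R_{2r}[\mathbf y],\ \ q+\|\mathbf y-f(\mathbf x)\|^2\in\mathbf Q_r(\mathbf S\times\mathbf B)\Big\},\tag{1}$$
$$\inf\Big\{\int_{\mathbf B}w\ :\ v,w\in\mathbb R_{2r}[\mathbf y],\ \ v\circ f\in\mathbf Q_{rd}(\mathbf S),\ \ w,\ w-1-v\in\mathbf Q_r(\mathbf B)\Big\}.\tag{2}$$
Optimal solutions $q_r$ and $w_r$ define $\mathbf F^1_r:=\mathbf B\cap\{q_r\ge0\}$ and $\mathbf F^2_r:=\mathbf B\cap\{w_r\ge1\}$. Degrees are assumed large, and $c,C>0$ denote constants independent of the degree.

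**Slabs and shells.** Let $\mathbf e:=(1,0,\dots,0)$. We use two maps $\ell:\mathbf B\to[-1,1]$.

| | $\ell(\mathbf y)$ | $N$ | $\alpha$ | $\beta$ | $\gamma:=2\alpha+1$ | focus $\mathbf y^*$ |
|---|---|---|---|---|---|---|
| slabs | $y_1$ | $2r$ | $(m-1)/2$ | $(m-1)/2$ | $m$ | $\mathbf e$ |
| shells ($m\ge2$) | $1-2\Vert\mathbf y\Vert^2$ | $r$ | $m/2-1$ | $0$ | $m-1$ | $0$ |

The focus is the only point where $\ell=1$. Up to a constant factor, the image of the Lebesgue measure under $\ell$ is
$$d\mu:=\omega(t)\,dt,\qquad\omega(t):=(1-t)^\alpha(1+t)^\beta .$$
For $w\in\mathbb R_{2r}[\mathbf y]$, let $\bar w(t)$ be the mean of $w$ on the fibre $\ell^{-1}(t)$. Averaging monomials shows that $\bar w\in\mathbb R_N[t]$.

A *best majorant* of a bounded upper semi-continuous function is a polynomial above it with least integral. On $\mathbf B$ we use degree $2r$ and the Lebesgue measure. On $[-1,1]$ we use degree $N$ and $\mu$. By averaging, if $W$ is a best majorant of $\phi$, then $W\circ\ell$ is one of $\phi\circ\ell$. Conversely, if $w$ is a best majorant of $\phi\circ\ell$, then $\bar w$ is one of $\phi$.

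**Quadratures.** A *quadrature of degree $N$* is a nonnegative measure $\nu$ on $[-1,1]$ with the same moments as $\mu$ up to degree $N$. Its *nodes* are the points of its support. Put $\kappa(t):=\pi\omega(t)\sqrt{1-t^2}$. We use the following known facts.

**(F1)** Duality [KS66, Ch. XII]. The least integral of a majorant of $\phi$ equals the largest value of $\int\phi\,d\nu$ over quadratures, and both are attained. Every best majorant equals $\phi$ at the nodes of every optimal quadrature. For the functions $\phi$ used below, there are therefore finitely many such nodes.

**(F2)** Christoffel functions [Akh65, §2.5; Nev79, Ch. 6]. Let $\Lambda_j(t):=\min\{\int p^2d\mu:\deg p\le j,\ p(t)=1\}$. Then $j\Lambda_j\to\kappa$ locally uniformly on $(-1,1)$, and $\Lambda_j(t)\le Cj^{-1}(1-t+j^{-2})^{\gamma/2}$ on $[-1,1]$. Every quadrature of degree $2j$ satisfies $|(\nu-\mu)([-1,t])|\le\Lambda_j(t)$.

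**(F3)** Selberg's polynomials [Vaa85]. Let $a=\cos\vartheta_a$, and let $J$ be $[-1,a]$ or $[a,1]$. There is $T\in\mathbb R_N[t]$ such that $(T-\mathbf 1_J)(\cos\vartheta)$ is nonnegative on $[0,\pi]$, has integral $\pi/(N+1)$ there, and is at most $CN^{-2}(\vartheta-\vartheta_a)^{-2}$.

**(F4)** The Bernstein–Walsh inequality. If $\deg p\le N$, then $|p(z)|\le e^{Ng(z)}\max_{[b,1]}|p|$, where $g$ is the Green function of $[b,1]$. One has $g(z)\le C_b|z-1|^{1/2}$. If $(1+b)/2\le\operatorname{Re}z<1$, then also $g(z)\le C_b|\operatorname{Im}z|(1-\operatorname{Re}z)^{-1/2}$.

**(F5)** Univariate certificates. A polynomial of degree at most $2j$ that is nonnegative on $[-1,1]$ equals $p_0^2+(1-t^2)p_1^2$ with $\deg p_i\le j-i$ [Sze75, §1.21]. The *natural generators* of a finite union $\mathbf E$ of compact intervals are $t-\min\mathbf E$, $\max\mathbf E-t$, and $(t-a)(t-a')$ for each gap $(a,a')$. Every $p\ge0$ on $\mathbf E$ is a sum of squares times products of natural generators, with all terms of degree at most $\deg p$ [KMS05, Theorem 4.1].

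**Lemma 2.1.**
1. A quadrature of degree $N$ has at least $(N-1)/2$ nodes in $(-1,1)$.
2. Let $w$ be a best majorant of $\phi\circ\ell$. Let $t_0\in(-1,1)$ be a node of an optimal quadrature, near which $\phi$ is a polynomial. Then $(\ell-t_0)^2$ divides $w-\bar w\circ\ell$.

*Proof.*
1. Otherwise $(1-t^2)\prod(t-t_j)^2$, taken over these nodes, has degree at most $N$. Its integral is zero for $\nu$ and positive for $\mu$.
2. Both $w-\phi\circ\ell$ and $\bar w\circ\ell-\phi\circ\ell$ are nonnegative and have mean zero on $\ell^{-1}(t_0)$. So they vanish, with their gradients, at the points of this fibre interior to $\mathbf B$. These points are Zariski dense in the smooth irreducible hypersurface $\{\ell=t_0\}$. ∎

## 3 Focusing at an endpoint

### 3.1 Estimates for positive quadratures

Let $\nu$ be a quadrature of degree $N$. Put $\Delta:=\nu-\mu$ and $H(t):=\Delta([-1,t])$. Let $H_1,H_2$ be the successive primitives of $H$ vanishing at $-1$. In this subsection, constants depend only on $\alpha,\beta\ge0$.

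**Lemma 3.1.** One has $|H(t)|\le CN^{-1}(1-t+N^{-2})^{\gamma/2}$, $|H_1|\le CN^{-2}$ and $|H_2|\le CN^{-3}$.

*Proof.* The first bound is (F2). By integration by parts, $H$ and $H_1$ are orthogonal to $\mathbb R_{N-2}[t]$ in $L_2(dt)$. Taking $T$ of degree $N-2$ from (F3) gives
$$|H_1(a)|=\Big|\int H\,(\mathbf 1_{[-1,a]}-T)\,dt\Big|\le C\|H\|_\infty/N.$$
In the same way $|H_2|\le C\|H_1\|_\infty/N$. ∎

Define
$$\mathcal Au:=(1-t^2)u'+\tau u,\qquad\tau(t):=\beta-\alpha-(\alpha+\beta+2)t.$$
Pearson's equation for the Jacobi weight gives $\omega\,\mathcal Au=((1-t^2)\omega u)'$. Hence $\int\mathcal Au\,d\mu=0$ for Lipschitz $u$. For $\nu$ finitely supported and $z\in\mathbb C$ not a node, put
$$k_z(t):=\frac1{z-t},\qquad\psi_z:=\mathcal Ak_z=\frac{1-t^2}{(z-t)^2}+\frac{\tau(t)}{z-t},\qquad G(z):=\int\psi_z\,d\nu .$$
If $\deg P\le N$, then $\mathcal A((P(z)-P)k_z)$ is a polynomial of degree at most $N$, so its $\nu$-integral vanishes. This gives the basic identity
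$$P(z)\,G(z)=\int\mathcal A(Pk_z)\,d\nu .\tag{3}$$

**Lemma 3.2.** There are constants $K,L\geq1$ with the following property. Let $L/N^2\le\sigma\le1$, $x:=1-\sigma$ and $\varepsilon:=K\sqrt\sigma/N$. Then $J:=(x-\varepsilon,x+\varepsilon)$ contains a node, and
$$|G(x+i\varepsilon)|\le CN\sigma^{\gamma/2},\qquad G(x)\ge cN\sigma^{\gamma/2}\quad\text{if $x$ is not a node}.$$

*Proof.* We choose $K$ first. We then take $L$ so large that $\varepsilon/\sigma\le K/\sqrt L$ is as small as needed. Until these choices are made, constants do not depend on $K$ or $L$.

*A cutoff.* Let $M:=\lfloor\sigma^{-1/2}\rfloor$, let $T_M$ be the Chebyshev polynomial, and set
$$\varphi(t):=\frac{1-T_M(t)}{M^2(1-t)},\qquad j_0:=\lceil\alpha\rceil+4,\qquad P:=\varphi^{j_0}.\tag{4}$$
Then $\deg P\le N$ for large $L$. On $[-1,1]$ we have $0\le\varphi\le\min\{1,8\sigma/(1-t)\}$, and Markov's inequality gives $|\varphi^{(j)}|\le\sigma^{-j}$ for all $j$. Hence
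$$|P^{(j)}(t)|\le C\sigma^{-j}\big(1+(1-t)/\sigma\big)^{2-j_0},\qquad j=0,1,2.$$
Writing $x=\cos\vartheta$, we have $M\vartheta\le\pi/2$, so $\varphi(x)\ge8/\pi^2$. By Taylor's formula, $|\varphi(z)|\ge1/2$ for complex $|z-x|\le\sigma/4$.

*A quadrature error.* Let $\tilde k$ equal $k_x$ outside $J$ and $(x-t)/\varepsilon^2$ on $J$. At the ends of $J$ we use its outer derivatives. Let $k$ be either $\tilde k$ or $k_{x+i\varepsilon}$, and put
$$\Psi:=\mathcal A(Pk)=(1-t^2)Pk'+(\mathcal AP)k.$$
On $[1-2\sigma,1]$, the supremum and the total variation of the four factors $(1-t^2)P$, $k'$, $\mathcal AP$, $k$ are respectively $O(\sigma)$, $O(\varepsilon^{-2})$, $O(1)$, $O(\varepsilon^{-1})$. So $\Psi$ has variation $O(\sigma\varepsilon^{-2})$ there. For $1-t\ge2\sigma$ we have $|k^{(j)}|\le C(1-t)^{-j-1}$ for $j\le2$, and thus $|\Psi'|\le C\sigma^{-2}((1-t)/\sigma)^{2-j_0}$. Since $\int\Psi\,d\mu=0$ and $j_0>\gamma/2+3$, Lemma 3.1 yields
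$$\Big|\int\Psi\,d\nu\Big|=\Big|\int\Psi\,d\Delta\Big|\le C\,\frac{\sigma^{\gamma/2}}N\Big(\frac\sigma{\varepsilon^2}+\frac1\sigma\Big)\le\frac C{K^2}N\sigma^{\gamma/2}.\tag{5}$$
With (3), this proves the bound on $G(x+i\varepsilon)$.

*The lower bound.* On $J$, with $u:=x-t$,
$$\mathcal A\big(P(k_x-\tilde k)\big)=(1-t^2)P\,(u^{-2}+\varepsilon^{-2})+(\mathcal AP)(u^{-1}-u\varepsilon^{-2})\ge c\sigma\varepsilon^{-2}.$$
Indeed $(1-t^2)P\ge c\sigma$, while the last term is at most $C\varepsilon u^{-2}$ in modulus. Outside $J$ the left side vanishes. Lemma 3.1 also gives $\nu(J)\ge(cK-C)\sigma^{\gamma/2}/N$. By (3) and (5),
$$P(x)G(x)\ge(cK-C)K^{-2}N\sigma^{\gamma/2}.$$
Choose $K$ large and recall that $0<P(x)\le1$. ∎

The reflection $t\mapsto-t$ exchanges $\alpha$ and $\beta$. Hence $G\ge cN$, away from the nodes, on any fixed compact subset of $(-1,1)$.

### 3.2 The focusing estimate

**Proposition 3.3.** Fix $p>0$ and $b\in[0,1)$. For $N$ in an infinite set, let $\nu_N$ be a finitely supported quadrature of degree $N$, with function $G_N$. Let $Z_N\in\mathbb R_N[t]$ be nonnegative on $[b,1]$ and vanish at the nodes in $[b,1]$. Suppose that
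$$R_N:=N^{p-1}Z_NG_N$$
is bounded, uniformly in $N$, on a fixed complex neighbourhood of $[b,1]$. Then:

1. $Z_N(t)\le CN^{-p}(1-t+N^{-2})^{-\gamma/2}$ on $[b,1]$.
2. If $R_N(1)\ge\Gamma>0$, then $\max_{[b,1]}Z_N\ge c_0\Gamma N^{\gamma-p}$ for large $N$, where $c_0>0$ depends only on $\alpha,\beta,b$.
3. If in addition $\gamma>p$, then for any fixed $\Theta>0$ there are at least $cN^{1-p/\gamma}$ disjoint open intervals, within $O(N^{-2p/\gamma})$ of $1$, such that $Z_N$ vanishes at both ends of each and exceeds $\Theta$ somewhere inside.

*Proof.*

1. On $[b,1-L/N^2]$ this follows from Lemma 3.2 and continuity. Applying (F4) to that interval extends the bound $CN^{\gamma-p}$ up to $t=1$.

2. The $R_N$ are holomorphic and equicontinuous near $1$. So for small $\sigma$, in the notation of Lemma 3.2,
$$|Z_N(x+i\varepsilon)|\ge c\,\Gamma N^{-p}\sigma^{-\gamma/2},\tag{6}$$
with $c$ depending only on $\alpha,\beta$. Take $\sigma=L/N^2$ and apply (F4).

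3. Let $\sigma_N:=\theta N^{-2p/\gamma}$ with $\theta>0$ fixed, and let $\sigma\in[\sigma_N,2\sigma_N]$. Then $\sigma\to0$ and $\varepsilon/\sigma\to0$. The function $\varphi$ of (4) satisfies $0\le1-\varphi\le\min\{1,(1-t)/\sigma\}$. By item 1,
$$(1-\varphi)^{j_0}Z_N\le CN^{-p}\sigma^{-\gamma/2}\quad\text{on }[b,1].$$
By (F4), the same bound holds in modulus on the disc $|z-x|\le2\varepsilon$. On this disc $1-\varphi\to\cos\sqrt2>0$ uniformly. Therefore
$$\Phi(\zeta):=N^p\sigma^{\gamma/2}Z_N(x+\varepsilon\zeta)$$
satisfies $|\Phi|\le C$ for $|\zeta|\le2$, and $|\Phi(i)|\ge c$ by (6). These constants are independent of $\theta$. Montel's theorem and the identity theorem give $\sup_{(-1,1)}\Phi\ge c'$, where $c'>0$ depends only on them.

   Choose $\theta$ with $c'(2\theta)^{-\gamma/2}>\Theta$. Each interval $J$ then contains a point where $Z_N>\Theta$. It also contains a node, where $Z_N=0$. At least $cN\sqrt{\sigma_N}$ of these intervals can be chosen disjoint. Picking zeros and high points from them alternately proves the claim. ∎

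## 4 Method 1: two points

Let $\mathbf S:=\{x\in\mathbb R:1-x^2\ge0,\ x^2-1\ge0\}$ and $f(x):=\rho x\mathbf e$, with $0<\rho<1$. Then
$$\mathbf F=\{\pm\rho\mathbf e\},\qquad h(\mathbf y)=-\|\mathbf y\|^2-\rho^2+2\rho|y_1|.$$
The set $\mathbf S$ has empty interior. In [MHL15], nonempty interior serves only to ensure that (1) has an optimal solution, and we check this directly. We use the slab notation.

**Lemma 4.1.** The optimal solutions of (1) are the polynomials $-\|\mathbf y\|^2-\rho^2+2\rho\,U(y_1)$, where $U$ is a best majorant of $|t|$. At least one exists.

*Proof.* By symmetrization there is an even best majorant $U$. Write $U-t=p_0^2+(1-t^2)p_1^2$ as in (F5). Let $\hat p_i$ be the reduction of $x^{r-i}p_i(xy_1)$ modulo $x^2-1$. Its total degree is at most $r-i$, and
$$U(y_1)-xy_1=\hat p_0^2+(1-y_1^2)\hat p_1^2+(1-x^2)\,p_2,\qquad\deg p_2\le2r-2.$$
The polynomial $p_2$ is a difference of sums of squares of degree at most $2r-2$. Also $1-y_1^2=(1-\|\mathbf y\|^2)+\sum_{j>1}y_j^2$. So the stated polynomial is feasible for (1).

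Every feasible polynomial has the form $-\|\mathbf y\|^2-\rho^2+2\rho u$ with $u\ge|y_1|$ on $\mathbf B$. Hence the one just constructed is optimal, and for any optimal solution $u$ is a best majorant of $|y_1|$.

A polynomial above $|t|$ cannot touch it at $0$, so $0$ is not a node of an optimal quadrature. By Lemma 2.1, $u-\bar u(y_1)$ is divisible by a polynomial in $y_1$ of degree at least $2r$. So $u$ depends only on $y_1$. Finally, any quadrature of degree $2r$ has at least $2r+1$ nodes when interior nodes are counted twice, by the argument of Lemma 2.1. Two best majorants of $|t|$ agree at these nodes with these multiplicities, so they coincide. ∎

**Theorem 4.2.**
1. If $m\le2$, then $d_H(\mathbf F^1_r,\mathbf F)\to0$.
2. If $m=3$, then $\mathbf F^1_r$ converges in Hausdorff distance to $\mathbf F$ for small $\rho$, and to $\mathbf F\cup\{\pm\mathbf e\}$ for $\rho$ close to $1$.
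3. If $m\ge4$, then $\mathbf F^1_r$ converges to $\mathbf F\cup\{\pm\mathbf e\}$ for every $\rho$. Moreover $\max_{\mathbf B}q_r\asymp r^{m-3}$, and $\mathbf F^1_r$ has at least $cr^{1-3/m}$ connected components.

*Proof.* By Lemma 4.1, $q_r=h+2\rho\,(U(y_1)-|y_1|)$ with $U$ even. Take a symmetric optimal quadrature $\nu$. Since $0$ is not a node, $H(0)=0$. The optimal error is
$$D_N:=\int(U-|t|)\,d\mu=\int|t|\,d\Delta=2H_1(0)=O(N^{-2}).$$
The $L_1$ distance from $|t|$ to $\mathbb R_N[t]$ on $[-\frac12,\frac12]$ is of exact order $N^{-2}$ [Nik47]. Hence $D_N\asymp N^{-2}$.

Put $Z:=U-t$. At positive nodes, $Z=(1-t^2)Z'=0$. At negative nodes, $Z=-2t$ and $(1-t^2)(Z'+2)=0$. Let $\chi_z:=\mathcal A(-2tk_z)$, for $z$ near $[\frac12,1]$. Then $\int_{-1}^0\chi_z\,d\mu=0$ and $\chi_z'(0)=-4/z^2$. Identity (3), three integrations by parts and Lemma 3.1 give
$$Z(z)G(z)=\int_{[-1,0]}\chi_z\,d\Delta=\frac{2D_N}{z^2}+O(N^{-3}).$$
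So Proposition 3.3 applies with $p=3$, $\gamma=m$, $b=\frac12$ and $R_N(1)\ge c$.

It remains to control the middle of the interval. Jackson's operator applied to $|\cos\vartheta|$ gives $V\in\mathbb R_N[t]$ that approximates $|t|$ within $O(N^{-1})$ uniformly and within $O(N^{-2})$ in $L_1$. The interior Nikolskii inequality gives
$$\max_{|t|\le1/2}|U-V|\le CN\int_{-3/4}^{3/4}|U-V|\,dt=O(N^{-1}).$$

Altogether $U-|t|\to0$ locally uniformly on $(-1,1)$. Its maximum on $[\frac12,1]$ lies between $cr^{m-3}$ and $Cr^{m-3}$, with constants independent of $\rho$. In particular, the only possible limit points of $\mathbf F^1_r$ outside $\mathbf F$ are $\pm\mathbf e$, where $h=-(1-\rho)^2$.

1. Here $q_r\to h$ uniformly on $\mathbf B$.
2. The points $\pm\mathbf e$ are excluded if $2\rho C<(1-\rho)^2$. They are limits of points of $\mathbf F^1_r$ if $2\rho c>(1-\rho)^2$.
3. Use Proposition 3.3(3) with $\Theta=1/(2\rho)$. Each high point $t$ gives $t\mathbf e\in\mathbf F^1_r$. Each zero gives a whole fibre on which $q_r=h<0$, and these fibres separate the high points. ∎

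## 5 Method 2: slabs and shells

Let $\mathbf E\subsetneq[-1,1]$ be a nonempty finite union of closed intervals of positive length. Let $\mathbf a=(a_1<\dots<a_s)$ list its boundary points in $(-1,1)$. Put $n_i:=1$ if $a_i$ is a right endpoint and $n_i:=-1$ otherwise. If $1\notin\mathbf E$, then $\mathbf a$ determines $\mathbf E$. "Almost every" refers to the Lebesgue measure on $\mathbf a$, for each fixed $s$.

Take $f$ to be the identity and $\mathbf S=\mathbf F:=\ell^{-1}(\mathbf E)$. Describe $\mathbf S$ by $1-\|\mathbf x\|^2\ge0$ and by $g\circ\ell\ge0$ for all products $g$ of distinct natural generators of $\mathbf E$. All hypotheses of [MHL15] for Method 2 hold. For shells with $\pm1\notin\mathbf E$, the set $\mathbf F$ lies in the interior of $\mathbf B$.

### 5.1 Reduction to one variable

**Lemma 5.1.** Every optimal $w$ in (2) is a best majorant of $\mathbf 1_{\mathbf F}$. Every best majorant $w$ of $\mathbf 1_{\mathbf F}$ satisfies $w\le C\,\bar w\circ\ell$ on $\mathbf B$.

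*Proof.* Let $W$ be a best majorant of $\mathbf 1_{\mathbf E}$. By (F5), $(W-1)\circ\ell\in\mathbf Q_r(\mathbf S)$ and $W\circ\ell\in\mathbf Q_r(\mathbf B)$. For shells the second inclusion uses $1-\ell=2\|\mathbf y\|^2$ and $1+\ell=2(1-\|\mathbf y\|^2)$. For slabs it uses the expression for $1-y_1^2$ in Lemma 4.1. So $w=W\circ\ell$, $v=w-1$ is feasible. Every feasible $w$ majorizes $\mathbf 1_{\mathbf F}$, which proves the first claim.

By Lemma 2.1, $w=\bar w\circ\ell+u\prod(\ell-t_j)^2$, with at least $(N-1)/2-s$ factors. Hence $\deg u\le4s+2$. Each fibre is a ball, a sphere or a point, and on it $w$ agrees with a nonnegative polynomial of bounded degree. By scaling and equivalence of norms, its maximum is at most a constant times its mean. ∎

### 5.2 The dual problem and its sensitivity

Let $D_N(\mathbf a):=\max_\nu\Delta(\mathbf E)$ be the optimal $L_1$ error. For any quadrature, put $\eta_i:=H(a_i)$ if $n_i=1$ and $\eta_i:=-H(a_i-)$ otherwise. Then $\eta_i=O(1/N)$. For $\psi\in C^2(\mathbf E)$, two integrations by parts and Lemma 3.1 give
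$$\int_{\mathbf E}\psi\,d\Delta=\sum_i\eta_i\psi(a_i)+O\big(N^{-2}\|\psi\|_{C^2}\big).\tag{7}$$
The same expansion holds for $-\int_{[-1,1]\setminus\mathbf E}\psi\,d\Delta$ when $\psi$ is $C^2$ on the closure of that set. The estimates in the next two lemmas are uniform over optimal solutions and locally uniform in $\mathbf a$.

**Lemma 5.2.** One has $ND_N\to\sum_i\kappa(a_i)$. For optimal quadratures, $N\eta_i\to\kappa(a_i)$.

*Proof.* Integrating the majorants (F3) shows that every quadrature satisfies
$$H(a_i)\le(\kappa(a_i)+o(1))/N,\qquad-H(a_i-)\le(\kappa(a_i)+o(1))/N.\tag{8}$$
Since $\Delta(\mathbf E)=\sum\eta_i$, it suffices to prove $\liminf ND_N\ge\sum\kappa(a_i)$.

Apply (F5), and then (F2) to both $\mu$ and $(1-t^2)\mu$. It follows that every majorant of $\mathbf 1_{\{a_i\}}$ has integral at least $(2\kappa(a_i)-o(1))/N$. By (F1), some quadrature has an atom of that size at $a_i$. For this quadrature both bounds in (8) are asymptotic equalities.

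Fix $\delta>0$. Bernstein approximation of a partition of unity gives polynomials $\chi_i\ge0$ on $[-1,1]$, of some fixed degree $M$, with $\sum\chi_i=1$ and $\chi_i(a_i)>1-\delta$. Let $\nu_i$ be a quadrature of degree $N+M$ with a largest atom at $a_i$. Then $\sum\chi_i\nu_i$ is a quadrature of degree $N$, and (7) gives
$$ND_N\ge N\sum_i\int_{\mathbf E}\chi_i\,d(\nu_i-\mu)\ge\sum_i\kappa(a_i)-C\delta-o(1).\qquad∎$$

**Lemma 5.3.** Let $W$ be a best majorant of $\mathbf 1_{\mathbf E}$ and $\nu$ an optimal quadrature. Put
$$\xi_i:=(1-a_i^2)\big(\nu(\{a_i\})W'(a_i)+n_i\omega(a_i)\big).$$
Then $\xi_i=O(1/N)$ and, locally uniformly for $z\in\mathbb C\setminus\mathbf E$,
$$R_N(z):=NW(z)G(z)=\sum_i\Big(\kappa(a_i)\psi_z(a_i)+\frac{N\xi_i}{z-a_i}\Big)+o(1).\tag{9}$$

*Proof.* At every node $W=\mathbf 1_{\mathbf E}$. At every node other than the $a_i$, also $(1-t^2)W'=0$. So (3) reads
$$W(z)G(z)=\int_{\mathbf E}\psi_z\,d\nu+\sum_i\frac{(1-a_i^2)\nu(\{a_i\})W'(a_i)}{z-a_i}.\tag{10}$$
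We have $\int_{\mathbf E}\psi_z\,d\mu=\sum n_i(1-a_i^2)\omega(a_i)/(z-a_i)$. Formula (9) now follows from (7) and Lemma 5.2.

For real $z$ interior to $\mathbf E$, subtract $G(z)$ from (10) and integrate over the complement of $\mathbf E$ instead. This shows that $N(W(z)-1)G(z)$ is given by the right side of (9).

Since $W\ge\mathbf 1_{\mathbf E}$ and $G>0$, for small fixed $\delta$ we obtain
$$\sum_i\frac{N\xi_i}{z-a_i}\ge-C\quad\text{at all the points }z=a_j\pm\delta.$$
Choose $j$ with $|\xi_j|$ largest, and the sign that makes the $j$-th term negative. If $\delta$ is small compared with the gaps between the $a_i$, the sum is at most $-N|\xi_j|/(2\delta)$. Thus $N\xi_j$ is bounded. ∎

The terms of (9) may cancel at $z=1$. The next lemma shows that they do not cancel on average.

**Lemma 5.4.** Let $1\notin\mathbf E$ and $\Gamma(\mathbf a):=\sum_i\kappa(a_i)/(1-a_i)$. For almost every $\mathbf a$, there are infinitely many even $N$ such that every best majorant $W$ admits an optimal quadrature with $R_N(1)\ge\Gamma(\mathbf a)/2$.

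*Proof.* For fixed $N$, best majorants have bounded coefficients. Adding $C_N\|\mathbf a-\mathbf a'\|$ makes one of them feasible for a nearby $\mathbf a'$. So $D_N$ is locally Lipschitz. Fix $\mathbf a$ at which every $D_N$ is differentiable, and write $\partial:=\sum(1+a_i)\,\partial/\partial a_i$.

Choose $X\in C_c^\infty(-1,1)$ with $X(a_i)=1+a_i$. For small $\delta>0$, let $\mathbf E_\delta:=\{t:t+\delta X(t)\in\mathbf E\}$, and let $\nu_\delta$ be optimal for $\mathbf E_\delta$. The optimal integrals for $\mathbf E_\delta$ and $\mathbf E$ differ by
$$\nu_\delta(\mathbf E_\delta)-\int W\,d\nu_\delta\le\int\big(W(t+\delta X(t))-W(t)\big)\,d\nu_\delta .$$
Let $\nu$ be a weak limit point of $\nu_\delta$ as $\delta\to0$. It is optimal for $\mathbf E$, because $\mathbf E$ is closed and the optimal value is continuous. The endpoints of $\mathbf E_\delta$ are $a_i-\delta(1+a_i)+O(\delta^2)$. Dividing by $\delta$ gives
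$$-\partial\big(D_N+\mu(\mathbf E)\big)\le\int W'X\,d\nu=\sum_i(1+a_i)\nu(\{a_i\})W'(a_i).$$
Equivalently, $-\partial D_N\le\sum\xi_i/(1-a_i)$. By (9),
$$\Xi_N(\mathbf a):=\sum_i\kappa(a_i)\psi_1(a_i)-N\,\partial D_N(\mathbf a)\le R_N(1)+o(1).$$
In particular, by Lemma 5.3, the functions $\Xi_N$ are locally bounded above, uniformly in $N$.

Direct computation gives $(1-t)\psi_1=1+t+\tau$ and $(1-t^2)\kappa'=(t+\tau)\kappa$. Therefore Lemma 5.2 implies, in the sense of distributions,
$$\Xi_N\longrightarrow\sum_i\big(\kappa(a_i)\psi_1(a_i)-(1+a_i)\kappa'(a_i)\big)=\Gamma(\mathbf a).$$
Apply the reverse Fatou lemma against nonnegative test functions, along even $N$. It yields $\limsup\Xi_N\ge\Gamma$ almost everywhere. ∎

### 5.3 The dimension threshold

**Theorem 5.5.** Let $(w_r)$ be any sequence of best majorants of $\mathbf 1_{\mathbf F}$, for instance optimal solutions of (2). In items 2 and 3 assume $1\notin\mathbf E$.

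1. If $\gamma=1$, then $d_H(\mathbf F^2_r,\mathbf F)\to0$ for every $\mathbf E$.
2. If $\gamma=2$, there is $s_0$ such that, for $s\ge s_0$ and almost every $\mathbf a$ with entries in $(-\frac12,0)$,
$$\limsup_{r\to\infty}d_H(\mathbf F^2_r,\mathbf F)\ge\operatorname{dist}(\mathbf y^*,\mathbf F)>0.\tag{11}$$
3. If $\gamma\ge3$, then (11) holds for every $s\geq1$ and almost every $\mathbf a$. Along infinitely many orders, the maximum of $w_r$ near $\mathbf y^*$ is of exact order $r^{\gamma-2}$, and $\mathbf F^2_r$ has at least $cr^{1-2/\gamma}$ connected components that shrink to $\mathbf y^*$.

*Proof.* Put $W:=\bar w_r$. By Lemmas 3.2 and 5.3, $W=O(N^{-2})$ on compact subsets of $(-1,1)\setminus\mathbf E$. If $1\notin\mathbf E$, Proposition 3.3 applies to $Z_N=W$, with $p=2$ and any $b\in[0,1)$ larger than $a_s$.

1. Here $\alpha=\beta=0$. Proposition 3.3(1) and its reflection give $W=O(1/N)$ near each of the points $\pm1$ that lies outside $\mathbf E$. By Lemma 5.1, $w_r\to0$ uniformly on compact subsets of $\mathbf B\setminus\mathbf F$.

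2. Take $b=0$ and note that $\Gamma(\mathbf a)\ge cs$ with an absolute constant $c$. For large $s$, Lemma 5.4 and Proposition 3.3(2) give $\max_{[0,1]}W>1$ infinitely often. By Proposition 3.3(1), the maximizers tend to $1$. The fibre of each maximizer contains a point where $w_r>1$.

3. Along the orders given by Lemma 5.4, Proposition 3.3 gives $\max_{[b,1]}W\asymp r^{\gamma-2}$. Lemma 5.1 transfers this to $w_r$. Now use Proposition 3.3(3) with $\Theta=1$. The fibre of each high point meets $\mathbf F^2_r$. On the fibre of each zero, $w_r$ is nonnegative with mean zero, so it vanishes. These fibres separate the components. ∎

**Corollary 5.6.** For every $m\ge3$ and almost every $a\in(0,1)$, no sequence of best majorants of the indicator of the convex body $\mathbf B\cap\{y_1\le a\}$ is uniformly bounded on $\mathbf B$.

This is item 3 for slabs with $s=1$. The body contains the origin in its interior, as [KH18] requires, so it disproves the conjecture made there.

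## 6 Explicit examples

Consider the cap $\mathbf F=\mathbf B\cap\{y_1\le a\}$, so that $\mathbf E=[-1,a]$. Suppose that $a$ is an interior node of $\nu$, which is either the Gauss rule with $r+1$ nodes or the Lobatto rule with $r+2$ nodes.

Let $W_0\in\mathbb R_{2r}[t]$ interpolate $\mathbf 1_{\mathbf E}$ at all nodes, with zero derivative at the interior nodes other than $a$. The Markov–Stieltjes argument [Sze75, §3.411] applies: Rolle's theorem locates all $2r-1$ zeros of $W_0'$, and so $W_0\ge\mathbf 1_{\mathbf E}$. In the Gauss case, $W_0\ge\mathbf 1_{(-\infty,a]}$ on all of $\mathbb R$. Hence $\nu$ is optimal.

Both rules have degree $2r+1$. So every best majorant $W$ satisfies $\int\mathcal AW\,d\nu=0$, that is,
$$(1-a^2)\nu(\{a\})W'(a)=-\int_{\mathbf E}\tau\,d\nu .\tag{12}$$
Thus $\xi_1=-\int_{\mathbf E}\tau\,d\Delta$. By (7) and (9), $R_N(1)\to\kappa(a)(1+a)/(1-a)$ along such orders.

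### 6.1 The half-ball

**Example 1.** Let $a=0$ and $m\ge3$. By symmetry, $0$ is a Gauss node for even $r$ and a Lobatto node for odd $r$. So $R_N(1)\to\pi$, and the conclusions of Theorem 5.5(3) hold at all large orders. Since $w_r\to0$ locally uniformly on $\mathbf B\cap\{0<y_1<1\}$,
$$\mathbf F^2_r\to\mathbf F\cup\{\mathbf e\},\qquad d_H(\mathbf F^2_r,\mathbf F)\to1.$$
In Hausdorff distance, the approximations are asymptotically no better than $\mathbf B$ itself.

### 6.2 A disc cut by a line

**Example 2.** Let $m=2$, let $f$ be the identity, and describe $\mathbf S$ by just the two inequalities $1-\|\mathbf x\|^2\ge0$ and $\frac12-x_1\ge0$. For $r=4,7,10,\dots$, every optimal solution of (2) satisfies
$$w_r(1,0)=\frac98-\frac{\sqrt3}8\tan\frac{\pi}{2(r+2)}>1.\tag{13}$$
Hence $d_H(\mathbf F^2_r,\mathbf F)=\frac12$ at all these orders. For instance $w_4(1,0)\approx1.067$.

*Proof.* Put $\delta:=\pi/(r+2)$. The Gauss rule has nodes $t_j=\cos j\delta$ and weights $\delta(1-t_j^2)$, for $1\le j\le r+1$. One of the nodes is $\frac12$. The polynomial $W_0$ is nonnegative on $\mathbb R$, and $W_0-1$ is nonnegative on $(-\infty,\frac12]$. So $W_0$ is a sum of squares and $W_0-1=s_0+(\frac12-t)s_1$, with sums of squares $s_0,s_1$ and both terms of degree at most $2r$. Thus the optimal solutions are best majorants for this shorter description too.

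Let $W:=\bar w_r$, so that $W(1)=w_r(1,0)$. Here $\tau=-3t$ and $\psi_1=(1-2t)/(1-t)$, so
$$G(1)=\delta\sum_j(1+t_j)(1-2t_j)=\delta.$$
By (10) and (12), $W(1)G(1)=\int_{\mathbf E}(\psi_1+6t)\,d\nu$. Hence
$$W(1)=\sum_{t_j\le1/2}(1+t_j)(1+4t_j-6t_j^2)=\sum_{\pi/3\le j\delta\le\pi}\Big(\tfrac12\cos j\delta-\cos2j\delta-\tfrac32\cos3j\delta\Big).$$
The first term of the last sum is $9/4$ and its final term is $0$. With both end terms halved, the sum of $\cos kj\delta$ over this range is $-\frac12\sin(k\pi/3)\cot(k\delta/2)$. Therefore $W(1)=\frac98+\frac{\sqrt3}4\big(\cot\delta-\frac12\cot\frac\delta2\big)$, which is (13). ∎

## 7 Discussion and conclusion

In all the cases above, the semidefinite programs return best majorants. The spurious components therefore come from the $L_1$ objective, and stronger positivity certificates would not remove them. A different objective can. For shells, integrating against $\|\mathbf y\|^{2-m}d\mathbf y$ gives $\alpha=\beta=0$, and the proof of Theorem 5.5(1) then yields Hausdorff convergence in every dimension.

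Our arguments use symmetry, and three questions remain open:

- Can Method 1 fail in the plane, or when $\mathbf S$ has nonempty interior?
- Can either method fail when $\mathbf B$ is a box?
- For a polytope inside a ball of dimension at least three, does each facet make Method 2 produce spurious components near the two poles in its normal direction? The case of slabs suggests that it does.
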